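\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\bf An $n^{-2/3}$ Barrier for Inverse Propensity Weighted Kernel Boosting with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse propensity weighting makes a loss function unbiased when responses are missing not at random. An unbiased loss, however, need not give boosting its full-data rate. We study squared loss boosting whose weak learners form the unit ball of a reproducing kernel Hilbert space, assuming bounded responses, a target of bounded norm, and a propensity bounded away from zero. In an additive model with one sufficiently smooth component and a normalized block of $p\gg n$ irrelevant covariates, we derive a first-order expansion of the boosting path. If the propensity is strictly monotone in the response, the path drifts toward the complete-case regression. In the locally worst case, the squared error of its best iterate is asymptotic to $c_*n^{-2/3}$, with an explicit constant. This holds for exact line search and for small steps, even when the propensity is known. Weighting the response instead of the loss is strictly faster, giving $n^{-4/5}$ for periodic cubic splines when $p\ge n^{7/5}$. The exponent is also the worst possible: for every bounded kernel, weighting the loss by the true propensity adds at most order $n^{-2/3}$ to our full-data risk bound.
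\end{abstract}

\section{Introduction}

Boosting can be viewed as gradient descent in a function space (Friedman, 2001). With fully observed data and a suitable stopping time, it attains minimax rates over classical smoothness classes (B\"uhlmann and Yu, 2003). For weak learners in a reproducing kernel Hilbert space, early stopping was analyzed by Yao et al.\ (2007), Raskutti et al.\ (2014), and Wei et al.\ (2019).

Bian, Yi and He (2025) extended boosting to responses that are \textit{missing not at random} (MNAR). They used an \textit{inverse propensity weight} (IPW) loss, following Hothorn et al.\ (2006), and a Buckley--James (BJ) loss. Both have the same expectation as the full-data loss, and the same convergence and consistency theorems are stated for both. It is natural to ask whether consistency can be improved to the statement that boosting with either loss keeps the full-data rate.

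Earlier work on weighted losses leaves this open. Weights can lose their effect when an overparameterized model is trained to convergence or is only slightly regularized (Byrd and Lipton, 2019; Zhai et al., 2023). On the other hand, tuned kernel ridge regression with response-dependent weights obeys the usual bounds based on the effective dimension (Gogolashvili, 2022). This suggests that proper regularization restores the weights at no cost in rate.

In this paper, we show that early stopping can carry a polynomial cost, and we determine that cost for the squared loss, bounded data, and weak learners in a Hilbert ball. We consider an additive model with many irrelevant covariates and a propensity that is strictly monotone in the response. For least favorable targets, no iterate of IPW boosting has squared error of smaller order than $n^{-2/3}$, and we find the exact constant. Full-data boosting is faster in the same model, and the barrier disappears when responses are missing at random. A matching upper bound holds for all bounded kernels. Bounds based on the usual effective dimension give only $n^{-1/2}$ in this model, with or without weights, so they cannot detect the gap. We know of no earlier separation of this kind that holds at every stopping time.

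Two known effects lie behind the result. Many weak covariates act like a multiple of the identity in the Gram matrix (El Karoui, 2010; Bartlett et al., 2020). Also, reusing observations across boosting iterations biases the gradient, which Prokhorenkova et al.\ (2018) call prediction shift. Here each subject is memorized at a speed proportional to its weight. The subjects that represent the most nonrespondents are therefore the first to stop influencing the fit.

Section 2 describes the boosting procedure, and Section 3 introduces the model and its drift curve. Section 4 states the theoretical results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow.

\section{Boosting with an Adjusted Loss}

\subsection{Objective and Data}

Let $(X_i,Y_i,R_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,R)$. The covariate $X_i$ is always observed, and $Y_i$ is observed when $R_i=1$. Write
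\[
\pi(y,x)=\Pr(R=1\mid Y=y,X=x),\qquad w_i=1/\pi(Y_i,X_i).
\]
Let $f^*(X)=E(Y\mid X)$ and $\varepsilon=Y-f^*(X)$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product under the full-data law. For the loss $\frac12\{y-f(x)\}^2$, the excess risk of $f$ is $\frac12\|f-f^*\|^2$.

Let $\cH$ be a separable reproducing kernel Hilbert space with measurable kernel $K$. Its covariance operator is $\Sigma h=E\{h(X)K(X,\cdot)\}$. We assume the following throughout.

\begin{itemize}
\item[(A)] $K(x,x)\le1$, $\|f^*\|_{\cH}+\|\varepsilon\|_\infty\le M$, and $\pi(y,x)\ge1/\Gamma$ for $|y|\le M$. The law and the kernel may change with $n$, but $M$ and $\Gamma$ do not.
\end{itemize}

\subsection{Boosting Procedure}

Given positive estimates $\hat w_i$ of the weights, the IPW empirical risk is
\[
(2n)^{-1}\sum_{i=1}^nR_i\hat w_i\{Y_i-f(X_i)\}^2.
\]
Algorithm 1 of Bian et al.\ (2025) selects the weak learner best aligned with the negative gradient and then performs a line search. We take the weak learners to be the unit ball of $\cH$ and start at $f^{(0)}=0$. The update is then
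\begin{equation}\label{eq:alg}
f^{(m+1)}=f^{(m)}+\eta_mg_m,\qquad
g_m=\frac1n\sum_{i=1}^nR_i\hat w_i\{Y_i-f^{(m)}(X_i)\}K(X_i,\cdot).
\end{equation}
We consider two rules for the step sizes.

\begin{itemize}
\item[(LS)] \textit{Line search:} $\eta_m$ minimizes the IPW empirical risk along $g_m$, with $\eta_m=1$ if $g_m=0$.
\item[(SS)] \textit{Small steps:} $0<\eta_m\le1/(2\Gamma)$ and $\sum_m\eta_m=\infty$. The steps may depend on the data in any way.
\end{itemize}

The elapsed time after $m$ iterations is $t_m=\sum_{k<m}\eta_k$.

For comparison, we consider \textit{unweighted boosting} of a response $\tilde Y_i$. This is \eqref{eq:alg} with $R_i\hat w_i$ replaced by $1$ and $Y_i$ by $\tilde Y_i$. Three bounded responses with conditional mean $f^*(X)$ are
\begin{equation}\label{eq:resp}
Y,\qquad RY+(1-R)E(Y\mid X,R=0),\qquad RY/\pi(Y,X).
\end{equation}
The first gives full-data boosting, and the second gives BJ boosting with the true nonrespondent law. The third is a synthetic response of the type used by Koul et al.\ (1981). It requires the same information as the IPW loss.

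\section{An Additive Model with Many Covariates}

\subsection{Conditions}

Let $X=(U,V)$ and $K(x,x')=K_0(u,u')+K_1(v,v')$, where $K_0$ and $K_1$ are kernels with spaces $\cH_0$ and $\cH_1$. The weak learners are thus additive in $U$ and $V$.

\begin{itemize}
\item[(B1)] The law of $U$ and the kernel $K_0(u,u')=\sum_j\mu_j\phi_j(u)\phi_j(u')$ are fixed. Here $\{\phi_j\}$ is a uniformly bounded orthonormal basis of $L_2(P_U)$, all $\mu_j>0$, and $j^\alpha\mu_j$ has a finite positive limit for some $\alpha>2$.

\item[(B2)] $V$ is independent of $(U,Y,R)$, and $E\{K_1(v,V)\}=0$ for all $v$. The covariance operator of $K_1$ has norm at most $1/p$, where $p/n\to\infty$. For a constant $\tau>0$, the matrix $\mathbf K_1=\{K_1(V_i,V_j)\}$ satisfies $\|\mathbf K_1-\tau I\|_{\op}=o_P(1)$.

\item[(B3)] The law of $(U,\varepsilon)$ is fixed. The propensity is a fixed function $\pi(y,u)$ that is Lipschitz in $y$, uniformly in $u$. The target is $f^*=f_\circ+d_n$ with $f_\circ,d_n\in\cH_0$. Here $f_\circ$ is fixed, nonzero, and not an eigenfunction of $\Sigma$, while $\|d_n\|\to0$ and $\|d_n\|_{\cH}\le\rho$ for a constant $\rho>0$.

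\item[(B4)] $\max_{i:R_i=1}|\hat w_i-w_i|=O_P(n^{-1/2})$.

\item[(B5)] For every $u$, the function $\pi(\cdot,u)$ is strictly monotone and the law of $\varepsilon$ given $U=u$ is nondegenerate.
\end{itemize}

Condition (B1) holds with $\alpha=4$ for periodic cubic smoothing splines and uniform $U$. Condition (B4) allows the true weights. The conditions on $\pi$ hold for the logistic model $\mathrm{logit}\,\pi(y,u)=\nu(u)+\gamma_yy$ with bounded $\nu$ and $\gamma_y\ne0$. The requirement that $f_\circ$ be nonzero and not an eigenfunction is used only for (LS).

Here are two examples of (B2).

\begin{itemize}
\item \textit{Many binary covariates.} Let $V$ be uniform on $\{-1,1\}^p$ with $p/n\to\infty$, and let $K_1(v,v')=\tau v^\top v'/p$. The weak learners are linear in $v$, and $\|\mathbf K_1-\tau I\|_{\op}=O_P(\sqrt{n/p})$ (Vershynin, 2018, Theorem 4.6.1).
\item \textit{One factor with many levels.} Let $V$ be uniform on $p$ levels with $p/n^2\to\infty$, and let $K_1(v,v')=\tau\{1(v=v')-1/p\}$. With probability tending to one there are no ties, and then $\|\mathbf K_1-\tau I\|_{\op}=\tau n/p$.
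\end{itemize}

In both cases, the covariance operator has norm $\tau/p$. The kernels are scaled so that (A) holds.

\subsection{The Drift Curve}

Let $w=w(U,\varepsilon)=1/\pi\{f_\circ(U)+\varepsilon,U\}$. For a bounded function $\psi(U,\varepsilon)$ with $E(\psi\mid U)=0$, put $B\psi=w\psi-E(w\psi\mid U)$. For $s\ge0$, define
\begin{equation}\label{eq:delta}
\psi_s=e^{-sB}\varepsilon,\qquad
\delta_s(U)=-\int_0^sE(w\psi_v\mid U)\,dv.
\end{equation}
The function $\psi_s$ will describe the training residuals at time $ns/\tau$, and $\delta_s$ the bias of the predictor. Also define
\[
b(U)=\mathrm{cov}(\varepsilon,w\mid U),\qquad
\delta_\infty(U)=\frac{E(\varepsilon/w\mid U)}{E(1/w\mid U)}.
\]
Thus $\delta_\infty$ is the bias of the complete-case regression when the target is $f_\circ$. Below, $c$ and $C$ denote positive constants that do not depend on $n$, $m$, or time.

\begin{proposition}\label{prop}
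Assume (A) and (B3).
\begin{itemize}
\item[(a)] $\|\delta_s+sb\|_\infty\le Cs^2$ for $s\le1$, and $\|\delta_s-\delta_\infty\|\le Ce^{-s}$ for all $s$.
\item[(b)] If $\pi(y,u)$ does not depend on $y$, then $\delta_s=0$ for all $s$.
\item[(c)] Under (B5), $|\delta_s(u)|$ is strictly increasing in $s$ for every $u$. Moreover, $\|b\|>0$ and $\|\delta_s\|\ge c\min(1,s)$.
\end{itemize}
\end{proposition}

Proposition \ref{prop} shows that, under a strictly monotone propensity, the drift starts linearly and never returns to zero.

\section{Theoretical Results}

We first describe the path of IPW boosting.

\begin{theorem}\label{thm1}
Assume (A) and (B1)--(B4), and run \eqref{eq:alg} with (LS) or (SS). Let $s_m=\tau t_m/n$ and $\ell_n=n^{-1/3}/\log n$. Then
\[
\sup_{m:\,t_m\ge\sqrt n}
\frac{\|f^{(m)}-f^*+e^{-t_m\Sigma}f^*-\delta_{s_m}\|}{\ell_n+\min(1,s_m)}=o_P(1).
\]
\end{theorem}

Theorem \ref{thm1} splits the error into the part of the target not yet learned and the drift. The first has worst-case size $t_m^{-1/2}$. Under (B5), the second has size $\min(1,t_m/n)$. When $t_m/n\to\infty$, the predictor converges to $E(Y\mid X,R=1)$, so the adjustment is lost entirely. The next theorem gives the best possible balance between the two terms.

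\begin{theorem}\label{thm2}
Assume (A) and (B1)--(B5), and run \eqref{eq:alg} with (LS) or (SS). Let
\[
\theta_*=\left(\frac{\rho^2}{4e\tau^2\|b\|^2}\right)^{1/3},\qquad
c_*=3\left(\frac{\rho^2\tau\|b\|}{4e}\right)^{2/3}.
\]
\begin{itemize}
\item[(a)] For every sequence $d_n$ in (B3), the first iterate with $t_m\ge\theta_*n^{2/3}$ satisfies
$n^{2/3}\|f^{(m)}-f^*\|^2\le c_*+o_P(1)$.

\item[(b)] Let $d_n=\rho\mu_J^{1/2}\phi_J$, where $J=J_n$ satisfies $n^{2/3}\mu_J\to1/(2\theta_*)$. Then
\[
n^{2/3}\inf_{m\ge0}\|f^{(m)}-f^*\|^2=c_*+o_P(1).
\]

\item[(c)] For the fixed target $f^*=f_\circ=\sum_{j\ge2}\mu_j^{1/2}j^{-1/2}(\log j)^{-1}\phi_j$, with probability tending to one,
\[
\inf_{m\ge0}\|f^{(m)}-f^*\|^2\ge c\,n^{-2/3}(\log n)^{-4/3}.
\]
\end{itemize}
\end{theorem}

The infimum is taken after the data are seen. The lower bounds therefore apply to every stopping rule, including one that knows $f^*$. Missingness enters the constant only through the conditional covariance between the response and its weight.

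Finally, we give upper bounds that do not use the additive model. Let $\sigma_j$ be the eigenvalues of $\Sigma$, and put
\[
N(t)=\sum_j\min(1,t\sigma_j)^2,\qquad
\mathcal E_n(t)=\frac1t+\frac{N(t)}n.
\]
Use the constant step $\eta=1/(2\Gamma)$, and call a nonrandom time $t=m\eta$ \textit{admissible} if $1\le t\le n/\log^2n$. Let $\mathcal E_n^*$ be the minimum of $\mathcal E_n(t)$ over admissible times.

\begin{theorem}\label{thm3}
Assume only (A), and let $t=m\eta$ be admissible.
\begin{itemize}
\item[(a)] IPW boosting with the true weights satisfies
\[
\|f^{(m)}-f^*\|^2=O_P\{\mathcal E_n(t)+t^2/n^2\}.
\]
For a suitable admissible time, this is $O_P(\mathcal E_n^*+n^{-2/3})$.

\item[(b)] Unweighted boosting of any response in \eqref{eq:resp} satisfies
$\|f^{(m)}-f^*\|^2=O_P\{\mathcal E_n(t)\}$. Under (B4), so does unweighted boosting of $R_i\hat w_iY_i$.
\end{itemize}
\end{theorem}

Part (b) is a bound of a familiar type; see Hsu et al.\ (2014) for ridge regression. We include a proof to make the comparison complete. Under (B1) and (B2), we have $N(t)\le Ct^{1/\alpha}+t^2/p$. Taking $t$ of order $\min\{n^{\alpha/(\alpha+1)},(np)^{1/3}\}$ gives
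\[
\mathcal E_n^*\le C\{n^{-\alpha/(\alpha+1)}+(np)^{-1/3}\}=o(n^{-2/3}).
\]
By Theorem \ref{thm2}(b), the term $n^{-2/3}$ in Theorem \ref{thm3}(a) cannot be replaced by anything of smaller order.

For example, take periodic cubic splines and $p\ge n^{7/5}$ binary covariates. All three responses in \eqref{eq:resp} give the classical rate $n^{-4/5}$. With the same weak learners, the IPW loss is limited to $n^{-2/3}$ in the worst case.

\section{Discussion}

Equality of expected losses does not make adjusted losses interchangeable in boosting. The curvature of the IPW squared loss is the weight $R/\pi(Y,X)$, and under MNAR it can be correlated with the gradient. The losses associated with \eqref{eq:resp} have constant curvature. In the model studied here, moving the weight from the loss to the response removes the barrier without another working model.

Our lower bounds concern the squared loss, a Hilbert ball of weak learners, a zero initial function, and a block of covariates whose dimension grows faster than $n$. They limit extensions of the results of Bian et al.\ (2025), but say nothing against their procedure with a fixed finite spline basis. They also concern the algorithm rather than the estimation problem, as Theorem \ref{thm3}(b) shows. We have not treated componentwise boosting, trees, or the $L_1$ and Huber losses.

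\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1\quad Notation and Norm Comparisons}

Put $\omega_i=R_iw_i$ and $Z_i=K(X_i,\cdot)$. Then
\[
E(\omega_i\mid X_i,Y_i)=1,\qquad E(\omega_i^2\mid X_i,Y_i)\le\Gamma.
\]
For vectors indexed by the respondents, define
\[
\langle a,a'\rangle_n=\frac1n\sum_i\omega_ia_ia_i',\qquad
Sa=\frac1n\sum_i\omega_ia_iZ_i.
\]
The adjoint $S^*$ evaluates a function at the respondents. We identify a function with its sample values when it appears in $\|\cdot\|_n$ or is acted on by a matrix. Let $A=S^*S$ and $\Sigma_n=SS^*$. Both are nonnegative, with norm at most $\Gamma$. Second-moment calculations give, for nonrandom $h\in\cH$,
\begin{equation}\label{s:mom}
E\|S\varepsilon\|_{\cH}^2\le\frac Cn,\quad
E\|\Sigma_n-\Sigma\|_{\mathrm{HS}}^2\le\frac\Gamma n,\quad
E\|(\Sigma_n-\Sigma)h\|_{\cH}^2\le\frac{\Gamma\|h\|^2}n,
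\end{equation}
where HS denotes the Hilbert--Schmidt norm.

\begin{lemma}\label{lem1}
Assume (A), and let $T=n/\log^2n$. With probability tending to one,
\begin{equation}\label{s:norm}
\|h\|^2\le2\|h\|_n^2+\|h\|_{\cH}^2/T\qquad\text{for all }h\in\cH.
\end{equation}
On this event, $\Sigma+I/t\preceq2(\Sigma_n+I/t)$ for all $0<t\le T$. The same holds when every $\omega_i$ is replaced by $1$.
\end{lemma}

\begin{proof}
We use Theorem 7.7.1 of Tropp (2015). If $M_i\preceq I$ are independent centered symmetric matrices, $\sum_iEM_i^2\preceq\mathbf V$, and $v=\|\mathbf V\|_{\op}$, then for $x\ge\sqrt v+1/3$,
\[
\Pr\Big\{\lambda_{\max}\Big(\sum_iM_i\Big)\ge x\Big\}
\le\frac{4\tr\mathbf V}{v}\exp\Big(-\frac{x^2/2}{v+x/3}\Big).
\]
Let $\Omega=\Sigma+I/T$ and $M_i=\Omega^{-1/2}(\Sigma-\omega_iZ_i\otimes Z_i)\Omega^{-1/2}$. Then $M_i\preceq I$ and $EM_i^2\preceq\Gamma T\Sigma\Omega^{-1}$. The operator $\Sigma\Omega^{-1}$ has norm at most $1$ and trace at most $T$.

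Compress these operators to a finite-dimensional subspace. Take $\mathbf V$ to be $n\Gamma T$ times the sum of the compressed $\Sigma\Omega^{-1}$ and a rank-one projection, and take $x=n/2$. For large $n$, the probability is at most $4(T+1)\exp\{-n/(18\Gamma T)\}$. This bound tends to zero and does not depend on the subspace. Passing to an increasing sequence of subspaces gives $\Sigma-\Sigma_n\preceq\Omega/2$, which is \eqref{s:norm}.
\end{proof}

Now assume (B1)--(B3) as well. The spaces $\cH_0$ and $\cH_1$ are orthogonal both in $\cH$ and in $L_2$, and $\Sigma\phi_j=\mu_j\phi_j$. Write $S=S_0+S_1$ and $A=A_0+A_1$ accordingly, and let $\lambda=\tau/n$.

For every $j_0$, we have $\|d_n\|_\infty\le C\{\sqrt{j_0}\|d_n\|+\rho(\sum_{j>j_0}\mu_j)^{1/2}\}$, so $d_n\to0$ uniformly. Let $W$ multiply the $i$th coordinate by $w(U_i,\varepsilon_i)$. By (B2) and the Lipschitz condition,
\begin{equation}\label{s:ridge}
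A_1=\lambda(W+\Delta),\qquad\|\Delta\|_{\op}=o_P(1).
\end{equation}
Let $\mathcal G$ be the event that \eqref{s:norm} holds and $\|\Delta\|_{\op}\le1/2$. Then $\Pr(\mathcal G)\to1$. On $\mathcal G$, we have $A\succeq\lambda I/2$ and $\|A_1\|_{\op}\le2\Gamma\lambda$.

We also need the uniform bounds
\begin{equation}\label{s:norm0}
\begin{aligned}
\|h\|&\le2\|h\|_n+o_P(1)\,n^{-1/2}\|h\|_{\cH}&&(h\in\cH_0),\\
\|h\|&\le p^{-1/2}\|h\|_{\cH}&&(h\in\cH_1).
\end{aligned}
\end{equation}
The second follows from (B2). For the first, note that
\[
N_0(t):=\sum_j\frac{\mu_j}{\mu_j+1/t}\le Ct^{1/\alpha}\qquad(t\ge1).
\]
Let $z_j=\{\mu_j/(\mu_j+1/n)\}^{1/2}\phi_j$, and let $\zeta$ be the Hilbert--Schmidt norm of the array $\langle z_j,z_k\rangle_n-\langle z_j,z_k\rangle$. Then $E\zeta^2\le CN_0(n)^2/n\to0$. Expanding $h$ in the $z_j$ gives
\[
\big|\|h\|_n^2-\|h\|^2\big|\le\zeta(\|h\|^2+\|h\|_{\cH}^2/n),
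\]
which proves the claim.

\subsection*{S.2\quad Proof of Proposition \ref{prop}}

The operator $B$ has norm at most $2\Gamma$ for the supremum norm. Its exponential series gives the first part of (a).

On conditionally centered functions, $\langle\psi,B\psi\rangle=E(w\psi^2)\ge\|\psi\|^2$. Hence $\|\psi_s\|\le e^{-s}\|\varepsilon\|$. Integrating $\dot\psi_s=-B\psi_s$ gives
\begin{equation}\label{s:id}
\delta_s=\varepsilon-\psi_s-w\int_0^s\psi_v\,dv.
\end{equation}
Divide by $w$ and take the conditional expectation given $U$. This yields $\delta_s-\delta_\infty=-E(\psi_s/w\mid U)/E(1/w\mid U)$, which completes (a).

In case (b), $\psi_s=e^{-sw(U)}\varepsilon$, so $E(w\psi_s\mid U)=0$.

For (c), condition on $U=u$ and write $w(x)$ for the weight at noise value $x$. After replacing $\varepsilon$ by $-\varepsilon$ if necessary, $w$ is strictly decreasing. Then $\dot\delta_0=-b(u)>0$. Since $\dot\psi_s=-w\psi_s-\dot\delta_s$,
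\[
\psi_s(x)=e^{-sw(x)}\Big\{x-\int_0^se^{vw(x)}\dot\delta_v\,dv\Big\}.
\]
Suppose that $s$ is the first zero of $\dot\delta$. The expression in braces is then continuous and strictly increasing in $x$. Because $\psi_s$ has mean zero and $\varepsilon$ is nondegenerate, $\psi_s$ changes sign exactly once, from negative to positive, at some $x_0$. Consequently,
\[
\dot\delta_s=-E[\{w(\varepsilon)-w(x_0)\}\psi_s(\varepsilon)]>0,
\]
a contradiction. Thus $|\delta_s(u)|$ is strictly increasing. The lower bound on $\|\delta_s\|$ follows from (a) for small $s$ and from monotonicity for the remaining $s$. \qed

\subsection*{S.3\quad Proof of Theorem \ref{thm1}}

Let $q_t(z)=(1-e^{-tz})/z$, with $q_t(0)=t$. The gradient flow with the true weights is $F_t=Sq_t(A)Y$, where $Y$ denotes the vector of observed responses. It satisfies
\begin{equation}\label{s:split}
F_t-f^*=-e^{-t\Sigma_n}f^*+Sq_t(A)\varepsilon.
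\end{equation}
We analyze these two terms, then allow estimated weights, and finally pass to discrete steps. All bounds are understood on events whose probability tends to one.

\paragraph{Step 1: the signal.}
By \eqref{s:norm} and $K(x,x)\le1$,
\[
\|e^{-v\Sigma_n}h\|^2\le\min\{1,2/\min(v,T)\}\|h\|_{\cH}^2.
\]
We have
\[
(e^{-t\Sigma_n}-e^{-t\Sigma})f^*
=-\int_0^te^{-(t-v)\Sigma_n}(\Sigma_n-\Sigma)e^{-v\Sigma}f^*\,dv.
\]
For $t\le T$, the Cauchy--Schwarz inequality bounds the squared $L_2$ norm of this expression by
\[
C\log n\int_0^\infty\|(\Sigma_n-\Sigma)e^{-v\Sigma}f^*\|_{\cH}^2\,dv.
\]
By \eqref{s:mom}, the integral has expectation at most $\Gamma M^2/(2n)$. For $t>T$, both $e^{-t\Sigma_n}f^*$ and $e^{-t\Sigma}f^*$ have norm at most $CT^{-1/2}$. Therefore
\begin{equation}\label{s:signal}
\sup_{t\ge0}\|(e^{-t\Sigma_n}-e^{-t\Sigma})f^*\|=O_P(n^{-1/2}\log n).
\end{equation}

\paragraph{Step 2: comparison of $A$ with $\lambda B$.}
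Let $t_\circ=n\ell_n$, $G=(I+t_\circ A)^{-1}$, and $G_0=(I+t_\circ A_0)^{-1}$. For a fixed bounded $\psi(U,\varepsilon)$ with $E(\psi\mid U)=0$, define
\[
D\psi=A\psi-\lambda B\psi,\qquad\xi(\psi)=\|GD\psi\|_n/\lambda.
\]
We claim that
\begin{equation}\label{s:xi}
E\{\xi(\psi)1_{\mathcal G}\}\to0,\qquad
E\{\xi(\psi)1_{\mathcal G}\}\le C\|\psi\|_\infty.
\end{equation}
By \eqref{s:ridge}, $D\psi=A_0\psi+\lambda k+\lambda\Delta\psi$, where $k=E(w\psi\mid U)$. Also, $G=(I-t_\circ GA_1)G_0$, so $\|Ga\|_n\le C\|G_0a\|_n$ on $\mathcal G$. We bound the three terms in turn.

The vector $t_\circ G_0A_0\psi$ consists of the sample values of the function $h=(S_0S_0^*+I/t_\circ)^{-1}S_0\psi\in\cH_0$. This function satisfies
\[
\|h\|_n^2+\|h\|_{\cH}^2/t_\circ=\langle\psi,h\rangle_n
\le\chi\,(\|h\|^2+\|h\|_{\cH}^2/t_\circ)^{1/2},
\]
where $\chi^2=\sum_j\mu_j(\mu_j+1/t_\circ)^{-1}\langle\psi,\phi_j\rangle_n^2$. Lemma \ref{lem1} gives $\|h\|_n\le\sqrt2\chi$. Each $\langle\psi,\phi_j\rangle_n$ has mean zero, so $E\chi^2\le\Gamma\|\psi\|_\infty^2N_0(t_\circ)/n$. The first term therefore contributes at most
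\[
\frac{C\|\psi\|_\infty}{\lambda t_\circ}\Big\{\frac{N_0(t_\circ)}n\Big\}^{1/2}
\le C\|\psi\|_\infty\,n^{1/(3\alpha)-1/6}\log n,
\]
which tends to zero because $\alpha>2$.

For any fixed $\bar k\in\cH_0$,
\[
E\|G_0k\|_n\le\|k-\bar k\|+t_\circ^{-1/2}\|\bar k\|_{\cH}.
\]
Since $\cH_0$ is dense in $L_2(P_U)$, the left side tends to zero. Taking $\bar k=0$ bounds it by $\Gamma\|\psi\|_\infty$.

The third term contributes at most $C\|\psi\|_\infty E(\|\Delta\|_{\op}1_{\mathcal G})$, and this expectation tends to zero by bounded convergence. This proves \eqref{s:xi}.

\paragraph{Step 3: the noise on the sample.}
Fix $L\ge1$. Write $s=\lambda t$ and $\bar s=\lambda\max(t,t_\circ)$, and suppose that $s\le L$. Differentiating $e^{-(t-v)A}\psi_{\lambda v}$ in $v$ gives
\[
\psi_s-e^{-tA}\varepsilon
=\sum_{j\ge0}\int_0^t\frac{(-\lambda v)^j}{j!}e^{-(t-v)A}DB^j\varepsilon\,dv.
\]
At an eigenvalue $z$ of $A$, the multiplier of $DB^j\varepsilon$ has absolute value at most $s^jq_t(z)/j!$. Moreover,
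\[
q_t(z)\le\frac{2t}{1+tz}\le\frac{2\max(t,t_\circ)}{1+t_\circ z}.
\]
It follows that
\begin{equation}\label{s:res}
\|e^{-tA}\varepsilon-\psi_s\|_n
\le2\bar s\sum_{j\ge0}\frac{L^j}{j!}\xi(B^j\varepsilon)=o_P(1)\,\bar s.
\end{equation}
The last equality uses \eqref{s:xi}, the bound $\|B^j\varepsilon\|_\infty\le M(2\Gamma)^j$, and dominated convergence. The factor $o_P(1)$ does not depend on $t$.

Let $a(t)=q_t(A)\varepsilon=\int_0^te^{-vA}\varepsilon\,dv$ and $h_t=S_0a(t)$. The sample values of $h_t$ are
\[
A_0a(t)=\varepsilon-e^{-tA}\varepsilon-(W+\Delta)\lambda a(t).
\]
Integrating \eqref{s:res} gives $\|\lambda a(t)-\int_0^s\psi_v\,dv\|_n=o_P(1)\bar s$. Also, $\|\lambda a(t)\|_n\le Cs$. Comparison with \eqref{s:id} now yields, uniformly for $s\le L$,
\begin{equation}\label{s:insample}
\|h_t-\delta_s\|_n=o_P(1)\,\bar s.
\end{equation}

\paragraph{Step 4: the noise in the population norm.}
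By \eqref{s:mom},
\[
\|Sa(t)\|_{\cH}\le t\|S\varepsilon\|_{\cH}=O_P(1)\,s\sqrt n.
\]
Hence \eqref{s:norm0} and $p/n\to\infty$ give $\|S_1a(t)\|=o_P(1)s$.

The power series for $\delta_s$ shows that $\{\delta_s/s:0<s\le L\}$ is totally bounded in the supremum norm. Given $\gamma>0$, take a finite $\gamma$-net $\{k_l\}$, and choose $\bar k_l\in\cH_0$ with $\|k_l-\bar k_l\|\le\gamma$. With probability tending to one, $\|k_l-\bar k_l\|_n\le2\gamma$ for every $l$. Apply \eqref{s:norm0} to $h_t-s\bar k_l$, where $k_l$ is nearest to $\delta_s/s$. Together with \eqref{s:insample}, this gives
\[
\|h_t-\delta_s\|\le\{C\gamma+o_P(1)\}\bar s.
\]
Since $\gamma$ is arbitrary, $\|Sa(t)-\delta_s\|=o_P(1)\bar s$ uniformly for $s\le L$.

For $s>L$, put $a=a(t)-a(L/\lambda)$. Since $A\succeq\lambda I/2$, we have $\|Aa\|_n\le Ce^{-L/2}$ and $\lambda\|a\|_n\le Ce^{-L/2}$. Thus
\[
\|A_0a\|_n\le Ce^{-L/2},\qquad
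\|Sa\|_{\cH}^2=\langle a,Aa\rangle_n\le Cne^{-L}.
\]
By \eqref{s:norm0}, $\|Sa\|\le Ce^{-L/2}$. Proposition \ref{prop}(a) gives $\|\delta_s-\delta_L\|\le Ce^{-L}$. These constants do not depend on $L$. Letting $L$ be arbitrarily large proves
\begin{equation}\label{s:noise}
\sup_{t\ge0}\frac{\|Sq_t(A)\varepsilon-\delta_{\lambda t}\|}{\ell_n+\min(1,\lambda t)}=o_P(1).
\end{equation}

\paragraph{Step 5: estimated weights.}
Let $\hat S$, $\hat A$, and $\hat F_t$ be defined with $\hat w_i$ in place of $w_i$. With probability tending to one, $1/2\le\hat w_i\le2\Gamma$ and $\mathbf K_1\succeq\tau I/2$. The two empirical norms are then equivalent, and the spectrum of $\hat A$ lies in $[\lambda/4,2\Gamma]$.

Let $y_t$ be the vector with coordinates $(1-w_i/\hat w_i)(e^{-tA}Y)_i$. By (B4), $\|y_t\|_n\le O_P(n^{-1/2})e^{-\lambda t/2}$. The difference $H_t=\hat F_t-F_t$ solves $\dot H_t=\hat S(y_t-H_t)$ with $H_0=0$. Completing the square in the $\hat w$-weighted inner product gives
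\[
\frac d{dt}\|H_t\|_{\cH}^2\le C\|y_t\|_n^2,
\]
so $\sup_t\|H_t\|_{\cH}=O_P(1)$.

The sample values of $H_t$ are $\int_0^t\hat Ae^{-(t-v)\hat A}y_v\,dv$. The bounds on the spectrum give $\int_0^\infty\|\hat Ae^{-v\hat A}\|_{\op}\,dv\le C\log n$. Hence $\sup_t\|H_t\|_n=O_P(n^{-1/2}\log n)$, and \eqref{s:norm} gives the same bound for $\sup_t\|H_t\|$. Combining this with \eqref{s:split}, \eqref{s:signal}, and \eqref{s:noise}, we obtain
\begin{equation}\label{s:flow}
\sup_{t\ge0}
\frac{\|\hat F_t-f^*+e^{-t\Sigma}f^*-\delta_{\lambda t}\|}{\ell_n+\min(1,\lambda t)}=o_P(1).
\end{equation}

Since $\|h\|\le\|h\|_{\cH}$ and $n^{-3/8}=o(\ell_n)$, the following lemma completes the proof of Theorem \ref{thm1}.

\begin{lemma}\label{lem2}
Under the conditions of Theorem \ref{thm1}, with probability tending to one, the steps are bounded by a constant, $t_m\to\infty$, and
\begin{equation}\label{s:coef}
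|\langle f^{(m)}-\hat F_{t_m},\phi_j\rangle|\le C\mu_j
\qquad\text{for all }m\text{ and }j.
\end{equation}
Moreover, $\sup_{m:\,t_m\ge\sqrt n}\|f^{(m)}-\hat F_{t_m}\|_{\cH}=O_P(n^{-3/8})$.
\end{lemma}

\begin{proof}
In this proof, all empirical quantities use the estimated weights, and we omit the hats. Put $\Lambda=2\Gamma$. By (B4) and \eqref{s:mom}, we have $\nu_n:=\|S\varepsilon\|_{\cH}=O_P(n^{-1/2})$ and $\|\Sigma_n-\Sigma\|_{\op}=o_P(1)$.

The residual vector is $r_m=P_m(A)Y$, where $P_m(z)=\prod_{k<m}(1-\eta_kz)$. Its norm is nonincreasing under either step rule. Also, $g_m=Sr_m$ and $g_{m+1}=(I-\eta_m\Sigma_n)g_m$.

\textit{Line search.} We use a monotonicity argument that goes back to Akaike (1959). Define
\[
u_m=\frac{g_m}{\|g_m\|_{\cH}},\quad
x_m=\langle u_m,\Sigma_nu_m\rangle_{\cH},\quad
\beta_m=\|(x_mI-\Sigma_n)u_m\|_{\cH}.
\]
We have $\|g_0-\Sigma f_\circ\|_{\cH}=o_P(1)$, and $\Sigma f_\circ$ is nonzero and not an eigenfunction. Thus $\beta_0\ge c$ with probability tending to one.

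If $\beta_m>0$, then $x_m\ge\beta_m^2/\Lambda$, $\eta_m=1/x_m$, and $\beta_mu_{m+1}=(x_mI-\Sigma_n)u_m$. In particular, $u_{m+1}$ is orthogonal to $u_m$, and
\[
\beta_m=-\langle u_{m+1},\Sigma_nu_m\rangle_{\cH}
=\langle(x_{m+1}I-\Sigma_n)u_{m+1},u_m\rangle_{\cH}.
\]
The Cauchy--Schwarz inequality gives $\beta_m^2\le x_mx_{m+1}$ and $\beta_m\le\beta_{m+1}$. By induction, $1/\Lambda\le\eta_m\le\bar\eta:=\Lambda/c^2$ for all $m$. Hence $t_m$ is comparable to $m$.

The decrease $\|r_m\|_n^2-\|r_{m+1}\|_n^2$ equals $\|g_m\|_{\cH}^2/x_m$. The ratio of two successive decreases is $\beta_m^2/(x_mx_{m+1})\le1$. Therefore, for $l<m$,
\begin{equation}\label{s:grad}
\|g_m\|_{\cH}^2\le\Lambda\frac{\|r_l\|_n^2-\|r_m\|_n^2}{m-l}.
\end{equation}

\textit{Comparison with the flow.} Under (SS), put $\bar\eta=1/\Lambda$. Write $t=t_m$. For $0\le z\le1/\bar\eta$, telescoping the product gives
\[
|P_m(z)-e^{-tz}|\le\sum_{k<m}\tfrac12\eta_k^2z^2e^{-(t-\eta_k)z}
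\le2\bar\eta tz^2e^{-tz}.
\]
For $z>1/\bar\eta$, we use the bound $|P_m(z)|+e^{-tz}$. Such eigenvalues do not occur under (SS).

Now $f^{(m)}-F_t=Sa$, where $a=A^{-1}\{e^{-tA}-P_m(A)\}Y$. Splitting the spectrum at $1/\bar\eta$ gives $\|a\|_n\le C(\|Y\|_n+\|r_m\|_n)\le C$. Since $\langle Sa,\phi_j\rangle=\mu_j\langle a,\phi_j\rangle_n$, this proves \eqref{s:coef}.

Apply the same split to $\|Sa\|_{\cH}=\|A^{1/2}a\|_n$. Using $Y=f^*+\varepsilon$, $\|A^{-1/2}f^*\|_n\le M$, and $\|A^{1/2}\varepsilon\|_n=\nu_n$, we get
\begin{equation}\label{s:disc}
\|f^{(m)}-F_t\|_{\cH}\le C(t^{-1}+\nu_n+\|g_m\|_{\cH}).
\end{equation}
The last term is absent under (SS), which settles that case.

Under (LS), \eqref{s:grad} with $l=0$ gives $\|g_m\|_{\cH}\le Cm^{-1/2}$. By \eqref{s:disc} and $1-e^{-tz}\le\sqrt{tz}$, for $m\ge1$,
\begin{align*}
\|r_m-\varepsilon\|_n
&\le\sqrt\Lambda\|f^{(m)}-F_t\|_{\cH}
+\|e^{-tA}f^*\|_n+\|(I-e^{-tA})\varepsilon\|_n\\
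&\le C(m^{-1/2}+\nu_n\sqrt m).
\end{align*}
Use \eqref{s:grad} again with $l=\lfloor m/2\rfloor$, bounding its numerator by $2\|Y\|_n\|r_l-r_m\|_n$. This gives $\|g_m\|_{\cH}^2\le C(m^{-3/2}+\nu_nm^{-1/2})$, which is $O_P(n^{-3/4})$ uniformly for $t_m\ge\sqrt n$. Substitution in \eqref{s:disc} finishes the proof.
\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{thm2}}

Write $\theta=t_m/n^{2/3}$. Theorem \ref{thm1} and Proposition \ref{prop}(a) give, uniformly for $t_m\ge\sqrt n$ and $\theta\le L$ with $L$ fixed,
\begin{equation}\label{s:local}
\big\|n^{1/3}(f^{(m)}-f^*)+n^{1/3}e^{-t_m\Sigma}f^*+\tau\theta b\big\|=o_P(1).
\end{equation}

\paragraph{Part (a).}
The steps are bounded, so $\theta\to\theta_*$. Since $xe^{-2x}\le1/(2e)$ for $x\ge0$, we have $t\|e^{-t\Sigma}d_n\|^2\le\rho^2/(2e)$. Dominated convergence gives $t\|e^{-t\Sigma}f_\circ\|^2\to0$ as $t\to\infty$.

The functions $n^{1/3}e^{-t_m\Sigma}f^*$ are thus bounded in $L_2$, and each fixed coefficient tends to zero. Their inner products with $b$ therefore tend to zero. By \eqref{s:local},
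\[
n^{2/3}\|f^{(m)}-f^*\|^2
\le\frac{\rho^2}{2e\theta_*}+\tau^2\theta_*^2\|b\|^2+o_P(1)=c_*+o_P(1).
\]

\paragraph{Part (b).}
Let $\kappa=1/(2\theta_*)$ and
\[
\Phi(\theta)=\rho^2\kappa e^{-2\kappa\theta}+\tau^2\theta^2\|b\|^2.
\]
This function is convex, with $\Phi'(\theta_*)=0$ and $\Phi(\theta_*)=c_*$. Hence $\Phi\ge c_*$. Since $f_\circ\in\cH_0$, we have $\langle f_\circ,\phi_J\rangle=o(\mu_J^{1/2})$, and so $n^{1/3}\langle f^*,\phi_J\rangle\to\rho\sqrt\kappa$. We consider three ranges of $t_m$.

First, let $t_m<\sqrt n$. Then $t_m\mu_J\to0$ and $\|\delta_{s_m}\|\le Cn^{-1/2}$. By \eqref{s:flow} and \eqref{s:coef}, uniformly in this range,
\[
n^{1/3}\langle f^{(m)}-f^*,\phi_J\rangle=-\rho\sqrt\kappa+o_P(1).
\]
Thus $n^{2/3}\|f^{(m)}-f^*\|^2\ge\Phi(0)-o_P(1)$.

Next, let $\sqrt n\le t_m\le Ln^{2/3}$. Fix $j_0$, and apply Bessel's inequality to $\phi_1,\ldots,\phi_{j_0}$ and $\phi_J$. We have $n^{1/3}e^{-t_m\mu_j}\to0$ for $j\le j_0$, and $\langle b,\phi_J\rangle\to0$. Hence \eqref{s:local} gives, uniformly in this range,
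\[
n^{2/3}\|f^{(m)}-f^*\|^2
\ge\rho^2\kappa e^{-2\kappa\theta}
+\tau^2\theta^2\sum_{j\le j_0}\langle b,\phi_j\rangle^2-o_P(1).
\]
Since $j_0$ is arbitrary, the left side is at least $\Phi(\theta)-o_P(1)$.

Finally, let $t_m>Ln^{2/3}$ with $L\ge1$. Then $\|e^{-t_m\Sigma}f^*\|\le Mn^{-1/3}$. By Theorem \ref{thm1} and Proposition \ref{prop}(c), with probability tending to one,
\[
n^{1/3}\|f^{(m)}-f^*\|\ge c\tau L/2-M-1
\]
throughout this range. Choose $L$ so that the right side exceeds $\sqrt{c_*}$. The three ranges give the lower bound, and part (a) gives the upper bound.

\paragraph{Part (c).}
For large $t$, this target satisfies
\begin{equation}\label{s:tail}
\|e^{-t\Sigma}f^*\|^2\le\frac C{t\log^2t},\qquad
\sum_{j:\,\mu_j\le1/t}\langle f^*,\phi_j\rangle^2\ge\frac c{t\log^2t}.
\end{equation}
For the first bound, the indices $j<t^{1/(2\alpha)}$ contribute $O(e^{-c\sqrt t})$. For the other indices, use $\log j\ge c\log t$ and $\sum_jj^{-1}\mu_je^{-2t\mu_j}\le C/t$. For the second bound, sum over $Ct^{1/\alpha}\le j\le2Ct^{1/\alpha}$ with $C$ large.

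Put $v_n=n^{-1/3}(\log n)^{-2/3}$ and $\bar t=nv_n$. Then $\ell_n=o(v_n)$ and $v_n=\bar t^{-1/2}/\log n$. For $t_m>L\bar t$ with $L\ge1$, \eqref{s:tail} gives $\|e^{-t_m\Sigma}f^*\|\le Cv_n$. As in the last range of part (b), a large fixed $L$ ensures that $\|f^{(m)}-f^*\|\ge v_n$ for all these $m$.

For $t_m\le L\bar t$, let $\Pi$ be the $L_2$ projection on the span of the $\phi_j$ with $\mu_j\le1/(L\bar t)$. Uniformly in this range,
\begin{align*}
\|\Pi e^{-t_m\Sigma}f^*\|&\ge e^{-1}\|\Pi f^*\|\ge cv_n,\\
\|\Pi\delta_{s_m}\|&\le s_m\|\Pi b\|+Cs_m^2=o(v_n),\\
\|\Pi(f^{(m)}-\hat F_{t_m})\|^2&\le C\sum_{j:\,\mu_j\le1/(L\bar t)}\mu_j^2
=O(\bar t^{\,-2+1/\alpha})=o(v_n^2).
\end{align*}
The last line uses \eqref{s:coef}. Now \eqref{s:flow} gives $\|f^{(m)}-f^*\|\ge\{c-o_P(1)\}v_n$. \qed

\subsection*{S.5\quad Proof of Theorem \ref{thm3}}

Let $Q_m(z)=\eta\sum_{k<m}(1-\eta z)^k$, so that $0\le Q_m(z)\le\min(t,1/z)$ on $[0,1/\eta]$. Put $\Omega=\Sigma+I/t$ and $\Omega_n=\Sigma_n+I/t$. We work on the event of Lemma \ref{lem1}, where $\Omega\preceq2\Omega_n$. The error is
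\[
f^{(m)}-f^*=-(I-\eta\Sigma_n)^mf^*+Q_m(\Sigma_n)S\varepsilon.
\]
By \eqref{s:norm}, the first term has squared norm at most $C/t$. For part (b), the same statements hold with $\omega_i=1$ and $\varepsilon_i=\tilde Y_i-f^*(X_i)$.

\paragraph{Part (a).}
Let $P_k=(I-\eta\Sigma)^k$. Telescoping gives
\[
Q_m(\Sigma_n)S\varepsilon
=Q_m(\Sigma)S\varepsilon
-\eta\sum_{k<m}Q_{m-1-k}(\Sigma_n)(\Sigma_n-\Sigma)P_kS\varepsilon.
\]
The first term has expected squared norm at most
\[
Cn^{-1}\tr\{\Sigma^2Q_m(\Sigma)^2\}\le CN(t)/n.
\]
For $l\le m$, we have $\|\Omega_nQ_l(\Sigma_n)\|_{\op}\le2$, and hence $\|Q_l(\Sigma_n)h\|\le4\|\Omega^{-1/2}h\|_{\cH}$. For fixed $k$, write
\[
\Omega^{-1/2}(\Sigma_n-\Sigma)P_kS\varepsilon=n^{-2}\sum_{i,j}H_{ij},
\]
where $H_{ij}=\Omega^{-1/2}(\omega_iZ_i\otimes Z_i-\Sigma)P_k\,\omega_j\varepsilon_jZ_j$.

For $i\ne j$, the term $H_{ij}$ has mean zero given either observation. Since $\|\Omega^{-1/2}Z_i\|_{\cH}^2\le t$ and $\tr\Sigma\le1$,
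\[
E\Big\|\sum_{i\ne j}H_{ij}\Big\|_{\cH}^2
\le2n^2E\|H_{12}\|_{\cH}^2
\le Cn^2t\tr(\Sigma^2P_k^2)\le\frac{Cn^2t}{\eta(k+1)}.
\]
On the diagonal, $\|H_{11}\|_{\cH}\le C\sqrt t$ and $EH_{11}=\Omega^{-1/2}E\{\varphi(X_1)Z_1\}$, where
\[
\varphi(X_1)=E(\omega_1^2\varepsilon_1\mid X_1)\langle Z_1,P_kZ_1\rangle_{\cH}
\]
is bounded. By duality, $\|EH_{11}\|_{\cH}\le\|\varphi\|\le C$. Thus $E\|\sum_iH_{ii}\|_{\cH}\le C(n+\sqrt{nt})\le Cn$.

The sum over $k$ therefore has norm
\[
O_P\Big[\frac\eta n\sum_{k<m}\Big\{1+\sqrt{\frac t{\eta(k+1)}}\Big\}\Big]=O_P(t/n).
\]
This proves the first assertion. For the second, take the smaller of a minimizer of $\mathcal E_n$ and the admissible time nearest to $n^{2/3}$, and use that $N(t)$ is nondecreasing.

\paragraph{Part (b).}
Now $\Sigma_n$ depends only on the covariates. Given the covariates, the expected squared norm of $Q_m(\Sigma_n)S\varepsilon$ is at most
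\[
\frac Cn\tr(\Sigma\Omega_n^{-1}\Sigma_n\Omega_n^{-1})
=\frac C{n^2}\sum_i\|\Omega_n^{-1}Z_i\|^2.
\]
Let $\Omega_{n,i}=\Omega_n-n^{-1}Z_i\otimes Z_i$. The Sherman--Morrison formula gives $\|\Omega_n^{-1}Z_i\|\le\|\Omega_{n,i}^{-1}Z_i\|$. When $t\le n/4$, the event $\{\Omega\preceq2\Omega_n\}$ is contained in $\{\Omega\preceq4\Omega_{n,i}\}$, which does not involve $Z_i$. On the latter event, integrating over $Z_i$ gives
\[
E_{Z_i}\|\Omega_{n,i}^{-1}Z_i\|^2
=\|\Sigma^{1/2}\Omega_{n,i}^{-1}\Sigma^{1/2}\|_{\mathrm{HS}}^2
\le16\tr(\Sigma^2\Omega^{-2})\le16N(t).
\]
This proves the bound for the responses in \eqref{eq:resp}.

Finally, changing the response vector by $a$ changes the estimate by $SQ_m(A)a$. By \eqref{s:norm}, its squared norm is at most $3\|a\|_n^2$. Under (B4), replacing $w_i$ by $\hat w_i$ gives $\|a\|_n^2=O_P(1/n)$, and $1/n\le\mathcal E_n(t)$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
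\item Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \textit{Annals of the Institute of Statistical Mathematics}, 11, 1--16.
\item Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. \textit{Proceedings of the National Academy of Sciences}, 117, 30063--30070.
\item Bian, Y., Yi, G. Y., and He, W. (2025). Boosting prediction with data missing not at random. arXiv:2502.21276.
\item B\"uhlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. \textit{Journal of the American Statistical Association}, 98, 324--339.
\item Byrd, J. and Lipton, Z. (2019). What is the effect of importance weighting in deep learning? \textit{International Conference on Machine Learning}.
\item El Karoui, N. (2010). The spectrum of kernel random matrices. \textit{Annals of Statistics}, 38, 1--50.
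\item Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. \textit{Annals of Statistics}, 29, 1189--1232.
\item Gogolashvili, D. (2022). Importance weighting correction of regularized least-squares for covariate and target shifts. arXiv preprint.
\item Hothorn, T., B\"uhlmann, P., Dudoit, S., Molinaro, A., and van der Laan, M. J. (2006). Survival ensembles. \textit{Biostatistics}, 7, 355--373.
\item Hsu, D., Kakade, S. M., and Zhang, T. (2014). Random design analysis of ridge regression. \textit{Foundations of Computational Mathematics}, 14, 569--600.
\item Koul, H., Susarla, V., and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. \textit{Annals of Statistics}, 9, 1276--1288.
\item Prokhorenkova, L., Gusev, G., Vorobev, A., Dorogush, A. V., and Gulin, A. (2018). CatBoost: unbiased boosting with categorical features. \textit{Advances in Neural Information Processing Systems}, 31.
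\item Raskutti, G., Wainwright, M. J., and Yu, B. (2014). Early stopping and non-parametric regression: an optimal data-dependent stopping rule. \textit{Journal of Machine Learning Research}, 15, 335--366.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \textit{Foundations and Trends in Machine Learning}, 8, 1--230.
\item Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
\item Wei, Y., Yang, F., and Wainwright, M. J. (2019). Early stopping for kernel boosting algorithms: a general analysis with localized complexities. \textit{IEEE Transactions on Information Theory}, 65, 6685--6703.
\item Yao, Y., Rosasco, L., and Caponnetto, A. (2007). On early stopping in gradient descent learning. \textit{Constructive Approximation}, 26, 289--315.
\item Zhai, R., Dan, C., Kolter, J. Z., and Ravikumar, P. (2023). Understanding why generalized reweighting does not improve over ERM. \textit{International Conference on Learning Representations}.
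\end{list}

\end{document}
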